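# QUERY-OPTIMAL EVALUATION OF PRODUCT-KERNEL CONDITIONAL MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Product-CMI is a differentiable estimator of conditional mutual information (CMI) for mixed-type data. Its direct evaluation uses order $n^2$ pairwise similarities. We determine how many are needed. For data of unrestricted dimension whose local masses are at least $\mu\in[1/n,1/8]$, the worst-case number of queries needed for a sufficiently small additive error $\varepsilon$ is

$$\Theta\left(\min\left\{\frac1{\mu\varepsilon^2},\ \frac{\sqrt n}{\mu\varepsilon},\ n^2\right\}\right).$$

The upper bound covers the hard and soft estimators in all eight type configurations. The lower bound is unconditional and covers adaptive randomized algorithms. For fixed $\mu$ and error $1/n$, the standard sampling and coreset bounds are quadratic, whereas the optimal cost is $n^{3/2}$. We also prove two conditional results that exclude running time $O(n^{2-\delta})$ in dimension $n^\delta$. Under the hyperclique hypothesis, this time is impossible at error $n^{-3-\delta}$, even if all Gaussian similarities are at least $3/4$. Under the Strong Exponential Time Hypothesis, it is impossible at some inverse-polynomial error, even for i.i.d. standard Gaussian observations.

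## 1 INTRODUCTION

A dependence measure used as a training penalty must be evaluated many times, so its cost limits where it can be used. Anonymous (2027) proposed Product-CMI as such a penalty for data with categorical and continuous coordinates. It has the form

$$\widehat I_n=\frac1n\sum_{i=1}^n\log\frac{M_{UVW,i}\,M_{W,i}}{M_{UW,i}\,M_{VW,i}},\tag{1}$$

where each *local mass* $M_{S,i}$ averages the similarities between observation $i$ and the other observations. That paper studies consistency, lists the quadratic number of pairwise evaluations as a limitation, and leaves faster approximation open.

Two standard approximations have guarantees that do not depend on dimension. Suppose the local masses are bounded below by a constant. Sampling pairs gives error $\varepsilon$ at cost $\varepsilon^{-2}$. Comparing every observation with a coreset gives that error at cost about $n/\varepsilon$. Both bounds are quadratic at $\varepsilon=1/n$. This is a natural accuracy for a statistic near independence, since a degenerate U-statistic with a fixed kernel fluctuates on that scale.

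We show that both bounds can be improved, and we find the limit of the improvement. Our algorithm partitions the whole sample into coresets and lets each observation choose among them independently. Balance makes each observation's error small. Because the coresets form an exact partition, these errors are conditionally centered and independent, so averaging reduces them by a further factor $\sqrt n$. Our contributions are:

- **Optimal query complexity:** Given a lower bound on the local masses, we determine the worst-case cost of approximating (1) in unrestricted dimension, up to absolute constants (Theorem 1). For a fixed mass bound, the cost is $o(n^2)$ exactly when $\varepsilon n^{3/2}\to\infty$.
- **Running time, floors, and derivatives:** Up to logarithmic factors, the same upper bound holds for arithmetic operations, for the floored estimator on arbitrary data, and for bounded directional derivatives in the categorical logits (Theorem 2).
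- **Hardness in moderate dimension:** Under standard complexity hypotheses, high-accuracy evaluation needs nearly quadratic time in dimension $n^\delta$. We prove this for well-conditioned worst-case data (Theorem 3) and for pure Gaussian noise (Theorem 4).

## 2 RELATED WORK

**Approximation of kernel sums.** The fast Gauss transform is nearly linear in fixed dimension (Greengard & Strain, 1991), but its bounds grow exponentially with dimension. Incomplete U-statistics (Blom, 1976) and methods based on hashing (Charikar & Siminelakis, 2017; Backurs et al., 2021) apply in high dimension. Their bounds depend at least quadratically on $1/\varepsilon$. Our treatment of the logarithm uses inverse binomial sampling (DeGroot, 1959), multilevel Monte Carlo (Giles, 2015), and the randomized debiasing of Blanchet & Glynn (2015).

**Discrepancy and kernel thinning.** Balanced halving gives coresets with error about $1/r$ from $r$ points (Phillips & Tai, 2020; Dwivedi & Mackey, 2022). Shetty et al. (2022) accelerate it by halving small groups. We use these ideas with the walks of Bansal et al. (2019) and Alweiss et al. (2021). Recursive halving already produces a partition, from which thinning keeps one part. Our additional factor $\sqrt n$ comes from keeping every part and choosing independently for each row.

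**Lower bounds for kernel methods.** Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) prove query lower bounds for kernel learning problems. We borrow their device of hiding observations at random basis vectors. Conditional time lower bounds for Gaussian kernel computations appear in Backurs et al. (2017), Alman et al. (2020), and Alman & Guan (2024). Those reductions use worst-case point sets, with either a large ratio of diameter to bandwidth or superpolynomial precision. Ball et al. (2017) obtain average-case fine-grained hardness over finite fields. Our average-case reduction adapts the Gaussian interpolation of Aaronson & Arkhipov (2013) and the Taylor truncation of Bouland et al. (2019).

To our knowledge, neither the optimal $\sqrt n/\varepsilon$ regime nor the hardness of this kind of kernel statistic on Gaussian samples was previously known.

## 3 BALANCED EVALUATION OF PRODUCT-CMI

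### 3.1 The Statistic

For $X\in\{U,V,W\}$, the pairwise factor $\kappa^X_{ij}$ is $\exp(-\|X_i-X_j\|^2/2h^2)$ when $X$ is continuous. When $X$ is categorical, the hard estimator uses $\mathbf 1\{X_i=X_j\}$. The soft estimator uses the inner product of probability vectors $p_i^X$ and $p_j^X$. For $S\in\{UVW,UW,VW,W\}$, set

$$K_{S,ij}=\prod_{X\in S}\kappa_{ij}^X,\qquad M_{S,i}=\frac1{n-1}\sum_{j\ne i}K_{S,ij},\qquad H_S=\frac1n\sum_i\log M_{S,i}.$$

Then $\widehat I_n=H_{UVW}+H_W-H_{UW}-H_{VW}$. We approximate the four terms separately and drop the subscript $S$.

The matrix $K$ has entries in $[0,1]$ and is positive semidefinite by the Schur product theorem. Hence $K_{ij}=\langle\phi_i,\phi_j\rangle$ for vectors of norm at most one. The algorithm uses only their inner products. We append zero vectors until their number $N<2n$ is a power of two.

### 3.2 A Balanced Partition

Fix a power of two $r\le N$. Starting from all $N$ indices, halve every part until the parts, called *batches*, have size $r$. A part of size $m\ge2r$ is halved as follows.

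1. Pair its elements, and associate the vector $(\phi_j-\phi_{j'})/2$ with the pair $(j,j')$.
2. Divide the pairs into as few groups as possible, each of size at most $g_m=\lceil r\sqrt{r/m}\rceil$.
3. Independently in each group, draw balancing signs for these vectors as in Appendix A.1. Each sign determines which member of its pair enters the first half.

Write $\bar\phi_A$ for the mean over a batch $A$, and $\bar\phi$ for the mean over all $N$ vectors. A *draw for row $i$* chooses $A$ uniformly and returns

$$Y=\frac{N\langle\phi_i,\bar\phi_A\rangle-K_{ii}}{n-1}.\tag{2}$$

It uses $O(r)$ similarities. Conditional on any realized partition, its mean is exactly $M_i$.

### 3.3 Removing the Bias of the Logarithm

Suppose $M_i\ge\mu$. Let $f(y)=\log y$ for $y\ge\mu$, and $f(y)=\log\mu+y/\mu-1$ otherwise. For each row, independently choose $\ell\ge1$ with probability $\rho_\ell\propto2^{-3\ell/2}$. Take $2^\ell$ independent draws. Let $Y_1$ be the first draw, and let $\bar Y',\bar Y''$ be the means of the two halves. Set

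$$Z_i=f(Y_1)+\frac{\Delta_\ell}{\rho_\ell},\qquad \Delta_\ell=f\Big(\frac{\bar Y'+\bar Y''}2\Big)-\frac{f(\bar Y')+f(\bar Y'')}2.\tag{3}$$

Our estimate of $H$ is $n^{-1}\sum_iZ_i$. We use this construction when $\varepsilon<n^{-1/2}$. For larger errors, sampling suffices.

## 4 COMPUTATIONAL GUARANTEES

This section states the results, which are proved in Appendix A. All errors are measured from the sample statistic (1). The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 4.1 Assumptions and Batch Approximation

A1 **(Access).** A query returns one exact pairwise factor or one coordinate of an observation. Categorical labels are free. Algorithms may be adaptive and randomized.

A2 **(Local support).** All local masses are at least a known number $\mu$.

Let $Q^*(n,\mu,\varepsilon)$ be the smallest query budget that achieves error at most $\varepsilon$, with probability at least $2/3$, on every data set satisfying A2. The variable types, dimensions, and bandwidth are unrestricted, and both hard and soft inputs are included.

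**Lemma 1 (Batch approximation).** *The partition can be built with $O(Nr)$ queries so that, for each fixed $u$ with $\|u\|\le1$ and a uniformly chosen batch $A$,*

$$\mathbb E\langle u,\bar\phi_A-\bar\phi\rangle^4\le C(\Lambda/r)^4.$$

*One can take $\Lambda=1$. Alternatively, one can take $\Lambda=\sqrt{\log(2N)}$ using $O(Nr+N\log N)$ arithmetic operations.*

### 4.2 Theoretical Results

Define

$$\Phi(n,\mu,\varepsilon)=\min\left\{\frac1{\mu\varepsilon^2},\ \frac{\sqrt n}{\mu\varepsilon},\ n^2\right\}.$$

**Theorem 1 (Query complexity).** *There are absolute constants $n_0,\varepsilon_0>0$ such that, for $n\ge n_0$, $1/n\le\mu\le1/8$, and $0<\varepsilon\le\varepsilon_0$,*

$$c\,\Phi(n,\mu,\varepsilon)\le Q^*(n,\mu,\varepsilon)\le C\,\Phi(n,\mu,\varepsilon).$$

*The upper bound uses only pairwise factors. The lower bound holds for the hard estimator at any bandwidth, with binary $U$, constant $W$, and $V$ of dimension $O(1/\mu+\Phi/n)$.*

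For fixed $\mu$, errors $n^{-1/2}$, $n^{-1}$, and $n^{-3/2}$ therefore cost $\Theta(n)$, $\Theta(n^{3/2})$, and $\Theta(n^2)$ queries. When $\varepsilon\le n^{-1/2}$, the lower bound uses dimension $O(\Phi/n)$. No smaller order is possible, because $nd$ queries reveal a $d$-dimensional data set.

The next result counts queries, arithmetic operations, logarithms, and random draws at unit cost.

**Theorem 2 (Time, floors, and derivatives).** *In the parameter range of Theorem 1, each of the following can be approximated within $\varepsilon$, with probability at least $2/3$, at cost $\Phi(n,\mu,\varepsilon)\log^{O(1)}(n/\varepsilon)$:*

*(a) the statistic (1), under A2;*

*(b) the statistic with every local mass $M$ replaced by $\max\{M,\mu\}$, on arbitrary data;*

*(c) the derivative of the soft statistic at $\theta=0$ along $p^X_{ik}(\theta)\propto p^X_{ik}\exp(\theta g^X_{ik})$, where $|g^X_{ik}|\le1$, provided A2 holds at zero and factors can be queried at chosen real values of $\theta$.*

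In lower dimension, the data can be read cheaply and the question becomes one of running time. We use two hypotheses, both for randomized algorithms.

- The *hyperclique hypothesis* states that, for every $k\ge4$ and $\eta>0$, detecting a $k$-clique in a 3-uniform hypergraph on $N$ vertices is impossible in time $O(N^{k-\eta})$ (Lincoln et al., 2018).
- The *Strong Exponential Time Hypothesis* (SETH) has the following consequence (Impagliazzo et al., 2001; Williams, 2005). For every $\eta>0$, there is $c_\eta$ such that detecting an orthogonal pair between two lists of $m$ binary vectors of length $c_\eta\log_2m$ is impossible in time $O(m^{2-\eta})$.

Both results below concern the hard estimator with binary $U$ and constant $W$.

**Theorem 3 (Hardness at fixed polynomial accuracy).** *Assume the hyperclique hypothesis and fix $0<\delta\le1/2$. No $O(n^{2-\delta})$-time algorithm approximates $\widehat I_n$ within $n^{-3-\delta}$, with probability $2/3$, on all inputs of dimension at most $n^\delta$. This holds even when coordinates are $O(\log n)$-bit rationals, all Gaussian factors are at least $3/4$, and all local masses are at least $1/4$.*

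**Theorem 4 (Hardness on Gaussian noise).** *Assume SETH and fix $0<\delta\le1/2$. Let $d=\lceil n^\delta\rceil$ and $h=\sqrt d$. Let $U_i$ be fair bits and $V_i\sim\mathcal N(0,I_d)$, all independent, with coordinates supplied to $\lceil\log^2n\rceil$ binary places. There is $C_\delta$ such that no $O(n^{2-\delta})$-time algorithm approximates $\widehat I_n$ within $n^{-C_\delta}$ with probability at least $0.99$ over the sample and its own randomness.*

This bandwidth has the order of the median pairwise distance, which is the reference scale of Anonymous (2027). The proof relies on the leave-one-out ratio in (1): a factor common to all off-diagonal Gaussian similarities cancels exactly.

## 5 DISCUSSION AND LIMITATIONS

Theorem 1 settles, up to constants, how far the worst-case number of pairwise evaluations can be reduced. The improvement also applies to linear kernel statistics. Averaging $(N/n)\langle\phi_i,\bar\phi_{A_i}\rangle$ over independent batch choices estimates the mean entry of any positive semidefinite matrix with diagonal at most one. By Lemma 1, error $\varepsilon\le n^{-1/2}$ then costs $O(\sqrt n/\varepsilon)$ queries.

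Our lower bounds concern computing Product-CMI. They do not limit estimation of population CMI by other methods, and they do not exclude nearly linear time in fixed dimension. For fixed $\mu$ and dimension $n^{o(1)}$, we do not determine the running time at errors between $n^{-3/2}$ and $n^{-3}$. The exponent $C_\delta$ in Theorem 4 is large, so that result concerns numerical accuracy far below sampling error. We have not evaluated the algorithm empirically.

# SUPPLEMENTARY MATERIAL

## A COMPLETE PROOFS

We write $\|X\|_4=(\mathbb EX^4)^{1/4}$. Expanding the fourth power shows that independent centered variables with $\|X_j\|_4\le\sigma$ satisfy

$$\mathbb E(X_1+\dots+X_q)^4\le3q^2\sigma^4.\tag{4}$$

### A.1 Proof of Lemma 1

**Balancing one group.** Given $v_1,\dots,v_g$ in the unit ball, we need signs $s_t$ such that $\sum_ts_tv_t$ is centered and

$$\Big\|\Big\langle u,\sum_ts_tv_t\Big\rangle\Big\|_4\le C\Lambda\qquad(\|u\|\le1).\tag{5}$$

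Multiplying all signs by one independent fair sign ensures centering. For $g=1$, no query is needed.

The Gram–Schmidt walk (Bansal et al., 2019) produces signs satisfying

$$\mathbb E\exp\Big\langle u,\sum_ts_tv_t\Big\rangle\le\exp(20\|u\|^2)\qquad\text{for all }u.$$

It can be run on any vectors with the same Gram matrix. Thus $O(g^2)$ queries give (5) with $\Lambda=1$.

For $O(g^2)$ arithmetic operations, use the walk of Alweiss et al. (2021), whose short analysis we include. Put $\gamma=10\log(2g)$, $w_0=0$, and $\beta_t=\langle w_{t-1},v_t\rangle/\gamma$. If $|\beta_t|\le1$, draw $s_t\in\{\pm1\}$ with mean $-\beta_t$. Otherwise set $s_t=-\beta_t$. Let $w_t=w_{t-1}+s_tv_t$.

With $u'=u-\langle u,v_t\rangle v_t/\gamma$, Hoeffding's lemma gives

$$\mathbb Ee^{\langle u,w_t\rangle}\le e^{\langle u,v_t\rangle^2/2}\,\mathbb Ee^{\langle u',w_{t-1}\rangle}.$$

Since $\gamma\|u'\|^2+\langle u,v_t\rangle^2\le\gamma\|u\|^2$, induction yields $\mathbb Ee^{\langle u,w_t\rangle}\le e^{\gamma\|u\|^2/2}$. The probability that some $|\beta_t|>1$ is therefore at most $2ge^{-\gamma/2}=(2g)^{-4}$. On that event, replace all $s_t$ by $1$. This adds at most one to the fourth moment, proving (5) with $\Lambda=\sqrt{\log(2N)}$.

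**Error of the partition.** A uniform batch is reached by choosing a random half at each stage. Passing from a part $A$ of size $m$ to a half $A'$ changes the mean by

$$\bar\phi_{A'}-\bar\phi_A=\pm\frac2m\sum_{\text{pairs}}s_tv_t.$$

There are at most $m/g_m$ groups, because $g_m\le r\le m/2$. Conditional on earlier stages, (4) and (5) give

$$\|\langle u,\bar\phi_{A'}-\bar\phi_A\rangle\|_4\le\frac{C\Lambda}{\sqrt{mg_m}}\le\frac{C\Lambda}r\Big(\frac rm\Big)^{1/4}.$$

Minkowski's inequality over $m=2r,4r,\dots,N$ proves the moment bound.

**Cost.** A stage with $g_m=1$ uses no queries. Any other stage uses $O(Ng_m)=O(Nr\sqrt{r/m})$. These costs sum to $O(Nr)$. Bookkeeping adds $O(N)$ operations per stage. ∎

### A.2 Proof of Theorem 1: Upper Bound

Direct evaluation costs $O(n^2)$. For the other two terms of $\Phi$, we construct unbiased estimates of $H$ with variance at most $\varepsilon^2$ and the required expected cost. Apply them to the four terms of (1), with $\varepsilon$ reduced by a constant factor. Chebyshev's inequality controls the error, and Markov's inequality permits stopping at a constant multiple of the expected cost. This gives a fixed budget with success probability at least $2/3$.

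**The case $\varepsilon<n^{-1/2}$.** Condition on the partition $\mathcal P$. For a draw (2) in row $i$, put

$$\sigma_i^4=\mu^{-4}\,\mathbb E[(Y-M_i)^4\mid\mathcal P].$$

Since $Y-M_i=\frac N{n-1}\langle\phi_i,\bar\phi_A-\bar\phi\rangle$, Lemma 1 gives $\mathbb E\sigma_i^4\le Cs^4$, where $s=\Lambda/(\mu r)$.

The function $f$ is $\mu^{-1}$-Lipschitz and $f'$ is $\mu^{-2}$-Lipschitz. Hence $|\Delta_\ell|\le(\bar Y'-\bar Y'')^2/(8\mu^2)$, and (4) gives

$$\mathbb E[\Delta_\ell^2\mid\mathcal P]\le C\sigma_i^44^{-\ell}.$$

Let $\bar Y_q$ denote a mean of $q$ draws. The conditional mean of $\Delta_\ell$ equals that of $f(\bar Y_{2^\ell})-f(\bar Y_{2^{\ell-1}})$. These means telescope, so

$$\mathbb E[Z_i\mid\mathcal P]=\lim_{\ell\to\infty}\mathbb E[f(\bar Y_{2^\ell})\mid\mathcal P]=\log M_i.$$

Moreover,

$$\operatorname{Var}(Z_i\mid\mathcal P)\le2\sigma_i^2+C\sigma_i^4\sum_\ell\frac{4^{-\ell}}{\rho_\ell}\le C(\sigma_i^2+\sigma_i^4).$$

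The $Z_i$ are conditionally independent, and their conditional means do not depend on $\mathcal P$. Therefore

$$\mathbb E\Big(\frac1n\sum_iZ_i-H\Big)^2\le\frac{C(s^2+s^4)}n.\tag{6}$$

Take $r$ to be the least power of two above $C_1\Lambda/(\mu\varepsilon\sqrt n)$. For large $C_1$, we have $s\le1$ and (6) is at most $\varepsilon^2$. If $r>N$, evaluate directly instead. The expected number of draws per row is $\sum_\ell2^\ell\rho_\ell=O(1)$. In both cases, the expected cost is $O(nr)=O(\Lambda\sqrt n/(\mu\varepsilon))$. Take $\Lambda=1$.

**The case $\varepsilon\ge n^{-1/2}$.** Choose $i$ uniformly. In each trial, choose $j\ne i$ uniformly and declare success with probability $K_{ij}$. Let $G$ be the time of the first success. Since $\sum_{t\ge1}(1-M_i)^t/t=-\log M_i$,

$$-H=\mathbb E\sum_{t\ge1}\frac{\mathbf 1\{G>t\}}t.$$

Put $L=\lceil\log_2(1/\mu)\rceil$. For $0\le\ell<L$, let $T_\ell$ be the part of the sum with $2^\ell\le t<2^{\ell+1}$. It lies in $[0,1]$ and is determined by $2^{\ell+1}$ trials. The remainder satisfies $T_L\le2^{-L}G$. Thus $\mathbb ET_L^2\le2$, and its expected cost is $O(2^L)$.

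For each $\ell\le L$, average $\lceil C\varepsilon^{-2}2^{(L-\ell)/2}\rceil$ independent copies of $T_\ell$, with fresh rows and trials. The sum of these averages has mean $-H$ and variance at most $\varepsilon^2$. Its expected cost is

$$O\Big(\varepsilon^{-2}\sum_{\ell\le L}2^{(L+\ell)/2}\Big)=O\Big(\frac1{\mu\varepsilon^2}\Big).\qquad∎$$

### A.3 Proof of Theorem 1: Lower Bound

We show that $cr/\theta^2$ queries are necessary whenever $r$ is an integer and

$$\frac1\mu\le r\le c_0n,\qquad\frac{C_0}{\sqrt n}\le\theta\le c_0,\qquad\varepsilon\le\frac{c_1\theta}{\mu r}.\tag{7}$$

The absolute constants $c_0\le1/6$, $C_0$, and $c_1$ are chosen below.

**Construction.** Put $q=4\mu\le1/2$. Index $2r$ *sites* by $(a,b)\in\{1,\dots,r\}\times\{0,1\}$. Place them at the standard basis vectors of $\mathbb R^{2r}$, multiplied by $h\sqrt{\log(1/q)}$. Distinct sites then have Gaussian similarity $q$.

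At each site $(a,1)$, place $t=\lfloor n/(2r)\rfloor$ *anchors* with $U=0$. The remaining $m=n-rt$ observations are *probes* with $U=1$. Probe $i$ is placed at $(a_i,b_i)$, where $a_i$ is uniform and $b_i\sim\operatorname{Bernoulli}(p)$, all independently.

Each class has at least $n/3$ members. All local masses are therefore at least $q(n/3-1)/(n-1)\ge\mu$, and A2 holds.

**The statistic detects $p$.** Define

$$\alpha=\frac{1-q}{q(n-1)},\qquad\beta=\frac{1-q}{q(m-1)},\qquad\psi_\lambda(x)=x\log\{1+\lambda(x-1)\}.$$

Both $\alpha$ and $\beta$ lie in $[1/(8\mu n),1/(\mu n)]$, and both are at most $1/2$. At a site with $x$ probes and $y$ anchors, every observation has

$$M_{VW,i}=q\{1+\alpha(x+y-1)\}.$$

A probe there has $M_{UVW,i}=q\frac{m-1}{n-1}\{1+\beta(x-1)\}$. All remaining masses are deterministic. Up to a deterministic constant, $n\widehat I_n$ thus equals

$$F=\sum_{\text{sites}}g_y(x),\qquad g_y(x)=\psi_\beta(x)-\psi_\alpha(x+y).$$

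For $0<\lambda\le1/2$ and $x\ge0$, write $D=1+\lambda(x-1)$. Then $\psi_\lambda''=\lambda/D+\lambda(1-\lambda)/D^2$, so

$$\frac\lambda{1+\lambda x}\le\psi_\lambda''(x)\le4\lambda,\qquad|\psi_\lambda'(x)|\le4\lambda(x+1).\tag{8}$$

Put $x_0=m/(2r)$. Since $t\ge n/(4r)$, $x_0+t\le n/r$, and $\mu r\ge1$,

$$g_0'(x_0)-g_t'(x_0)\ge\frac{\alpha t}{1+\alpha(x_0+t)}\ge\frac1{64\mu r}.\tag{9}$$

Write $\nabla g(x)=g(x+1)-g(x)$. Differentiating the product measure gives

$$\frac{d}{dp}\mathbb E_pF=m\{\mathbb E\nabla g_t(X_1)-\mathbb E\nabla g_0(X_0)\},$$

where $X_1\sim\operatorname{Bin}(m-1,p/r)$ and $X_0\sim\operatorname{Bin}(m-1,(1-p)/r)$. For $p\in[1/2,1/2+\theta]$, both variables satisfy

$$\mathbb E|X_b-x_0|\le\sqrt{n/r}+\theta n/r+1.$$

By (8), replacing either expected increment by the corresponding derivative at $x_0$ introduces error at most $C(\sqrt{r/n}+\theta)/(\mu r)$. Choose $c_0$ so that the two errors total at most $1/(128\mu r)$. Using (9) and integrating over $p$ gives

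$$\mathbb E_{1/2}\widehat I_n-\mathbb E_{1/2+\theta}\widehat I_n\ge\frac\theta{256\mu r}.\tag{10}$$

Deleting one probe from the site counts changes $F$ by $\nabla g_y(X)$, where $X$ counts the other probes at its site. By (8), this has magnitude at most $C(X+t+1)/(\mu n)$. Its second moment is at most $C/(\mu r)^2$. The Efron–Stein inequality yields

$$\operatorname{Var}_p\widehat I_n\le\frac C{n\mu^2r^2}.$$

Choose $C_0$ large. Under either hypothesis, Chebyshev's inequality then places $\widehat I_n$ strictly within $\theta/(1024\mu r)$ of its mean with probability at least $11/12$. Set $c_1=1/1024$. Thresholding an $\varepsilon$-approximation at the midpoint of the two means distinguishes $p=1/2$ from $p=1/2+\theta$, with success probability at least $7/12$ under each.

**Few queries reveal few bits.** Consider an algorithm making at most $Q$ queries. Every informative query compares the site of a probe with that of another probe or with a fixed site. This includes coordinate queries.

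Call a comparison a *collision* if the first components of the two sites agree. A comparison without a collision can be answered without knowing any $b_i$. Say that a probe is *exposed* at its first collision, and read its bit at that time.

At most $4Q/r$ probes take part in $r/2$ or more comparisons. Now consider a comparison involving an unexposed probe $i$ with fewer than $r/2$ earlier comparisons. Condition on the algorithm's randomness, all bits, all $a_j$ with $j\ne i$, and the history of queries and collisions. The possible values of $a_i$ are exactly those that differ from the first components of its earlier partners, and they remain equally likely. Its collision probability is therefore at most $2/r$.

Each query involves at most two probes. Consequently,

$$\mathbb E[\text{number of exposed probes}]\le8Q/r.$$

Given all $a_i$ and its own randomness, the algorithm is simulated by a decision tree that reads only exposed bits. The conditioning variables have the same law under both hypotheses. Each bit read contributes $-\frac12\log(1-4\theta^2)\le4\theta^2$ to the Kullback–Leibler divergence from $p=1/2$ to $p=1/2+\theta$. By the chain rule and data processing, the output laws have divergence at most $32Q\theta^2/r$.

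The test above requires total variation distance at least $1/6$. Pinsker's inequality gives $Q\ge r/(576\theta^2)$.

**Choice of parameters.** If $\mu<2/(c_0n)$, increase it to that value. This shrinks the input class and changes $\Phi$ by at most a constant factor. Now $r_0=\lceil1/\mu\rceil\le c_0n$. Put $\theta_0=C_0/\sqrt n$.

If $\varepsilon\mu r_0/c_1\ge\theta_0$, take $r=r_0$ and $\theta=\varepsilon\mu r_0/c_1$. Then $r/\theta^2\ge c/(\mu\varepsilon^2)$. Otherwise take

$$\theta=\theta_0,\qquad r=\Big\lfloor\min\Big\{\frac{c_1\theta_0}{\mu\varepsilon},\,c_0n\Big\}\Big\rfloor\ge r_0.$$

Then $r/\theta^2\ge c\min\{\sqrt n/(\mu\varepsilon),n^2\}$. Both choices satisfy (7) when $n_0$ is large and $\varepsilon_0$ is small. In both, the dimension $2r$ is $O(1/\mu+\Phi/n)$. ∎

### A.4 Proof of Theorem 2

**Part (a).** Use Appendix A.2 with $\Lambda=\sqrt{\log(2N)}$. That argument is valid for every $\mu\in(0,1]$.

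**Part (b).** Let $f_+(y)=\log\max\{y,\mu\}$. Suppose means of independent draws satisfy

$$\mathbb E\{f_+(\bar Y_q)-f_+(M_i)\}^2\le\sigma_i^2/q\qquad(q\ge1).\tag{11}$$

Put $L=\lceil\log_2(n/\varepsilon^2)\rceil$ and draw independent $\chi_\ell\sim\operatorname{Bernoulli}(2^{-\ell})$. Using fresh draws in each nonzero term, form

$$Z_i=f_+(Y_1)+\sum_{\ell=1}^L2^\ell\chi_\ell\{f_+(\bar Y_{2^\ell})-f_+(\bar Y_{2^{\ell-1}})\}.$$

Its mean telescopes to $\mathbb Ef_+(\bar Y_{2^L})$. By (11), its bias is at most $\sigma_i2^{-L/2}$ and its variance is at most $(6L+1)\sigma_i^2$. It uses $O(L)$ draws in expectation.

For $\varepsilon<n^{-1/2}$, use the draws (2). Since $f_+$ is $\mu^{-1}$-Lipschitz, (11) holds conditional on the partition, with $\sigma_i$ as in Appendix A.2. Averaging over all rows gives mean squared error $O(L\Lambda^2/(n\mu^2r^2))$. Take $r$ of order $\Lambda\sqrt L/(\mu\varepsilon\sqrt n)$, or evaluate directly if that is cheaper.

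For $\varepsilon\ge n^{-1/2}$, let a draw average $\lceil1/\mu\rceil$ random off-diagonal entries of row $i$. Its variance is at most $\mu M_i$. The inequality $|\log a-\log b|\le|a-b|/\sqrt{ab}$ gives

$$|f_+(y)-f_+(M_i)|\le\frac{|y-M_i|}{\sqrt{\mu\max\{M_i,\mu\}}}.$$

Thus (11) holds with $\sigma_i=1$. Since $|f_+(M_i)|\le\log n$, it suffices to average over $O((L+\log^2n)/\varepsilon^2)$ independently chosen rows.

**Part (c).** We use a classical differentiation formula, which is also needed in the reductions below.

**Lemma 2 (Numerical differentiation).** *Fix $p\ge1$ and let $0<\eta<1/2$. There are rational nodes $z_\nu\in[-1/4,1/4]^p$ and rational weights $w_\nu$, summing to zero, such that*

$$\Big|\partial_1\cdots\partial_pF(0)-\sum_\nu w_\nu F(z_\nu)\Big|\le\eta$$

*whenever $F$ is analytic near the closed unit polydisc and bounded by one on it. The number of nodes and $\sum_\nu|w_\nu|$ are $O_p(\log^{2p}(1/\eta))$.*

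*Proof.* For $p=1$, interpolate at $z_j=j/(4m)$ for $|j|\le m$, and differentiate the interpolant at zero. The weights are $w_0=0$ and

$$w_j=\frac{4m(-1)^{j+1}(m!)^2}{j(m-j)!(m+j)!}.$$

They sum to zero, and their absolute values sum to at most $8m^2$. Let $\omega(z)=z\prod_{j=1}^m(z^2-z_j^2)$. Hermite's remainder formula bounds the error by

$$\frac{|\omega'(0)|}{\min_{|z|=1}|\omega(z)|}\le15^{-m}.$$

For general $p$, replace one derivative at a time by this formula. Cauchy's estimate bounds the total error by $p(8m^2)^{p-1}15^{-m}$. Take $m=O_p(\log(1/\eta))$. ∎

For complex $|\theta|\le1/100$, each ratio $p^X_{ik}(\theta)/p^X_{ik}$ with nonzero denominator is within $0.023$ of one. Each ratio $M_{S,i}(\theta)/M_{S,i}(0)$ is a convex combination of products of at most six such ratios, and is therefore within $0.15$ of one.

Hence $F(z)=\widehat I_n(z/100)-\widehat I_n(0)$ satisfies Lemma 2, and all masses at the real nodes are at least $\mu/2$. Apply part (a) at each node with error $\varepsilon/\log^{O(1)}(1/\varepsilon)$. Taking medians of repeated runs makes all calls accurate simultaneously with probability at least $2/3$. The subtracted constant need not be computed, because the weights sum to zero. ∎

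### A.5 Proof of Theorem 3

We first encode a sum of products in one derivative of Product-CMI.

**Lemma 3 (Encoding).** *Let $k\ge2$. For $l\le k$ and $x,y\in\{1,\dots,m\}$, let $\xi_l(x),\eta_l(y)$ lie in the unit ball of $\mathbb R^N$, and put*

$$\Gamma=\sum_{x,y}\prod_{l=1}^k\langle\xi_l(x),\eta_l(y)\rangle.$$

*Fix $n$ binary labels with at least $2^{k-1}m$ in each class, and let $0<\lambda\le1/(4k)$. There are explicit data sets in $\mathbb R^{kN}$, indexed by $(z,z')\in[-1,1]^{2k}$, with norms at most $\lambda\sqrt k$ and the following properties at $h=1$. All Gaussian factors are at least $3/4$. The function $F(z,z')=\widehat I_n$ satisfies the hypotheses of Lemma 2, and*

$$\partial_{z_1}\cdots\partial_{z_k}\partial_{z_1'}\cdots\partial_{z_k'}F(0)=-\frac{2^{2k-1}\lambda^{2k}}{n(n-1)}\,\Gamma.\tag{12}$$

*Proof.* Let $\Sigma$ be the set of sign vectors in $\{\pm1\}^k$ with product one. For every $x,y$ and $\sigma\in\Sigma$, include the points

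$$\lambda\big(\sigma_lz_l\xi_l(x)\big)_{l\le k}\ \text{ with }U=0,\qquad\lambda\big(\sigma_lz_l'\eta_l(y)\big)_{l\le k}\ \text{ with }U=1.$$

Place all remaining observations at the origin.

Each $\|V_i-V_j\|^2/2$ is a polynomial in $(z,z')$. Its modulus on the complex unit polydisc is at most $2k\lambda^2\le1/8$. Every Gaussian factor is thus within $1/4$ of one, as are the averages $M_{UVW,i}/M_{UW,i}$ and $M_{VW,i}$. It follows that $F$ is analytic and $|F|\le2\log(4/3)<1$.

To find the coefficient in (12), compute power series modulo all squares $z_l^2$ and $(z'_l)^2$. A Gaussian factor within a class, or involving a padding point, reduces to one. In particular, $\log(M_{UVW,i}/M_{UW,i})$ contributes nothing. The factor between $(x,\sigma)$ and $(y,\sigma')$ reduces to

$$\prod_l\big\{1+\lambda^2z_lz_l'\sigma_l\sigma_l'\langle\xi_l(x),\eta_l(y)\rangle\big\}.$$

Summing over $\sigma'\in\Sigma$ removes every term except the empty and full products. For $i=(x,\sigma)$, this gives

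$$\log M_{VW,i}\equiv\frac{2^{k-1}\lambda^{2k}}{n-1}\Big(\prod_lz_lz_l'\Big)\sum_y\prod_l\langle\xi_l(x),\eta_l(y)\rangle.$$

The other class is symmetric, and padding points contribute zero. Summing over $i$ and multiplying by $-1/n$ proves (12). ∎

Now fix an integer $s>1/\delta$ and put $k=2s$. Take a 3-uniform hypergraph on $N$ vertices, padded so that $N$ is a square. Let $x,y$ range over the $m=N^s$ ordered $s$-tuples of vertices.

If $x$ is a clique of distinct vertices, let $\nu(x)\in\{0,1\}^N$ mark the vertices that form an edge with every pair in $x$. Otherwise put $\nu(x)=0$. With $e_v$ denoting a basis vector, define for $l\le s$

$$\xi_l(x)=e_{x_l},\quad\eta_l(y)=\frac{\nu(y)}{\sqrt N},\quad\xi_{s+l}(x)=\frac{\nu(x)}{\sqrt N},\quad\eta_{s+l}(y)=e_{y_l}.$$

The product of the $k$ inner products is $N^{-s}$ if $(x,y)$ is a $k$-clique, and zero otherwise.

Apply Lemma 3 with equal class sizes, $n=2^kN^s$, and $\lambda=1/(4k)$. For large $N$, the dimension $kN$ is at most $n^\delta$, and all local masses are at least $1/4$. The derivative (12) is zero if there is no clique. Otherwise its magnitude is at least $c_kn^{-3}$.

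By Lemma 2, these cases are distinguished by polylogarithmically many evaluations with error $n^{-3-\delta}$, each amplified by taking medians. The inputs have $O(\log n)$-bit rational coordinates and take $O_k(N^{s+1})$ arithmetic operations to construct. An $O(n^{2-\delta})$-time algorithm would therefore detect $k$-cliques in time $N^{k(1-\delta/2)}\log^{O_k(1)}N$, contradicting the hypothesis. ∎

### A.6 Proof of Theorem 4

Suppose an algorithm achieves error $n^{-C_\delta}$ with probability at least $0.99$, where $C_\delta$ is chosen below. Call a label vector *good* if the conditional success probability is at least $0.9$ and each class has at least $n/4$ members. By Markov's inequality and binomial concentration, random labels are good with probability at least $0.9-o(1)$. Draw the labels once and suppose they are good.

**From Gaussian inputs to arbitrary inputs.** Fix a constant $A$. We claim that, for sufficiently large $C_\delta$, the algorithm can be used to evaluate the statistic within $n^{-A}$ at any points $V_i^*\in\mathbb R^d$ with $\|V_i^*\|\le1$. The labels and the bandwidth $\sqrt d$ remain fixed.

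Draw independent standard Gaussian vectors $G_i$ and put $V_i(t)=(1-t)G_i+tV_i^*$. Write

$$\frac{\|V_i(t)-V_j(t)\|^2}{2d}=(1-t)^2+E_{ij}(t).$$

Gaussian and chi-square tail bounds show that, with probability $1-o(1)$, all the quadratic polynomials $E_{ij}$ with $i\ne j$ have coefficients $O(\sqrt{\log n/d})$. On this event, for large $n$, we have $|E_{ij}(t)|\le1/8$ throughout the complex disc $|t|\le R:=d^{1/5}$.

The common factor $e^{-(1-t)^2}$ cancels in (1). The statistic is therefore

$$F(t)=\frac1n\sum_i\Big[\log\operatorname*{avg}_{j\ne i,\ U_j=U_i}e^{-E_{ij}(t)}-\log\operatorname*{avg}_{j\ne i}e^{-E_{ij}(t)}\Big].$$

This function is analytic and bounded by one on that disc. By Cauchy's estimate, its Taylor polynomial $P$ of any fixed degree $D$ satisfies

$$|F(t)-P(t)|\le2(t/R)^{D+1}\qquad(0\le t\le1).\tag{13}$$

Run the algorithm on $V(t_j)$ at the nodes $t_j=j/n$, for $1\le j\le3D+3$. The law of each input has Kullback–Leibler divergence $O(ndt_j^2)=o(1)$ from the standard Gaussian law. Each call therefore fails with probability at most $0.1+o(1)$. By Markov's inequality, at most $D$ calls fail and (13) holds with probability at least $0.7-o(1)$. Independence between calls is not needed.

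On this event, $P$ matches at least $2D+3$ answers within

$$\tau=n^{-C_\delta}+2\Big(\frac{3D+3}{nR}\Big)^{D+1}.$$

Find any polynomial $\widetilde P$ of degree at most $D$ with this property, by solving a constant number of constant-size linear feasibility problems. Then $P$ and $\widetilde P$ agree within $2\tau$ at $D+1$ or more nodes. The nodes are at least $1/n$ apart, so Lagrange interpolation and (13) give

$$|\widetilde P(1)-F(1)|\le2(D+1)n^D\tau+2R^{-D-1}=O_D\big(n^{D-C_\delta}+n^{-\delta D/5}\big).$$

Choose $D>5A/\delta$ and $C_\delta>A+D$. Since $F(1)$ is the statistic at $V^*$, the claim follows. Taking the median of $O(\log n)$ repetitions with fresh Gaussians reduces the failure probability to $1/n$.

The rounded inputs to all calls can be generated with total variation error $o(1)$ using polylogarithmic precision. Finite precision therefore adds only polylogarithmic factors to the running time.

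**Detecting orthogonal vectors.** Take two lists of $m$ binary vectors of length $c\log_2m$, where $c=c_{\delta/2}$ is supplied by SETH. Choose an integer $k>\max\{1,c/\delta\}$ and split the coordinates into $k$ equal blocks, padding with zeros. Each block has $N\le2m^{c/k}$ possible values.

Let $\xi_l(x)\in\mathbb R^N$ be the basis vector for block $l$ of $x$. Let $\eta_l(y)$ be $1/N$ times the indicator of block values orthogonal to block $l$ of $y$. Then $\Gamma$ is $N^{-k}$ times the number of orthogonal pairs.

Set $n=2^{k+1}m$ and apply Lemma 3 with the good labels and $\lambda=1/(4k\sqrt d)$. For large $m$, we have $kN\le d$. Pad the points with zero coordinates and multiply them by $\sqrt d$. They now have norm at most one, and their similarities at bandwidth $\sqrt d$ are those in the lemma.

The derivative (12) is zero if there is no orthogonal pair. Otherwise its magnitude is at least $n^{-A_0}$, for a constant $A_0$ depending only on $\delta$. Use the claim with $A=A_0+1$. By Lemma 2, polylogarithmically many evaluations then decide which case holds.

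The reduction succeeds with probability at least $0.9-o(1)$. Its running time is

$$(nd+n^{2-\delta})\log^{O_\delta(1)}n=O(m^{2-\delta/2}),$$

which contradicts SETH. ∎
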